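\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\newcommand{\av}{{\mathbf a}}
\newcommand{\bv}{{\mathbf b}}
\newcommand{\ev}{{\mathbf e}}
\newcommand{\Ac}{{\mathcal A}}
\newcommand{\Cc}{{\mathcal C}}
\newcommand{\Ic}{{\mathcal I}}
\newcommand{\Jc}{{\mathcal J}}
\newcommand{\Pc}{{\mathcal P}}
\newcommand{\Uc}{{\mathcal U}}
\newcommand{\rsf}{{\mathsf r}}
\newcommand{\Bsf}{{\mathsf B}}
\newcommand{\Hsf}{{\mathsf H}}
\newcommand{\Ksf}{{\mathsf K}}
\newcommand{\Msf}{{\mathsf M}}
\newcommand{\Nsf}{{\mathsf N}}
\newcommand{\Rsf}{{\mathsf R}}
\newcommand{\Rsr}{\Rsf^{{\mathsf s}\to\rsf}}
\newcommand{\Rru}{\Rsf^{\rsf\to{\mathsf u}}}
\newcommand{\Rman}{\Rsf_{\mathrm{MAN}}}
\newcommand{\Rrt}{\Rsf_{\mathrm{routing}}}

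\begin{document}

\title{The Exact Load Region of Large Combination Networks with MDS-coded Relay Caches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Caches placed at relays can relieve the links that leave a central server. In a \emph{combination network}, a server with $\Nsf$ files reaches $\Ksf=\binom{\Hsf}{\rsf}$ users through $\Hsf$ relays, and each user is attached to its own set of $\rsf\ge2$ relays. Wan, Tuninetti, Piantanida and Ji showed that relay caches can act as side information for the users and so create a coded caching gain. This paper determines that gain exactly for large networks whose relays store MDS-coded shares of each file. Suppose that $\Nsf\ge\Ksf$, that the users have no cache, and that each file is stored with an $(\Hsf,x)$ MDS code for a fixed integer $x\ge\rsf$. We prove that a pair of link loads is achievable for arbitrarily large $\Hsf$ if and only if the server-to-relay load is at least $\frac1x\binom{x-1}{\rsf}$ and the relay-to-user load is at least $1-\frac{\rsf-1}{x}$. The first value is the routing load of a network with only $x$ relays. The converse covers nonlinear codes. For large libraries, no other placement lowers the server load by more than a factor $\rsf+1$. The scheme also extends to users with caches. When only the users have caches and $\Nsf\ge\Ksf$, it gives the optimal max-link load under uncoded placement within a factor that is at most $4.5$ and tends to $1$ as $\rsf$ grows, uniformly in $\Hsf$ and the memory size.
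\end{abstract}

\section{Introduction}

\subsection{Shared Link Networks}
Maddah-Ali and Niesen (MAN)~\cite{MAN} studied a server that broadcasts to cache-aided users over one error-free link. The caches are filled in a \emph{placement phase}, before the demands are known, and the demands are served in a \emph{delivery phase}. Cached content lets a user cancel the parts of a coded message that are meant for others. As a result, when each user stores a fraction $1/x$ of the library, the load never exceeds $x-1$ files. In other words, any number of users can be served at the cost of serving $x$ users without coding. With at least as many files as users, the MAN scheme is optimal under uncoded placement~\cite{WTP,YMA1} and within a factor $2.00884$ in general~\cite{YMA2}.

\subsection{Combination Networks}
In a combination network the server has a separate link to each of $\Hsf$ relays, and there is one user for each set of $\rsf$ relays. Schemes and outer bounds for caches at the users appear in~\cite{Ji,WanBounds,WanITA}, among other works. Zewail and Yener~\cite{ZY} added caches at the relays. In their scheme the relays hold MDS-coded shares of part of each file and pass them to the users. This reduces the amount that each user needs from the server, but it creates no multicasting opportunity.

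\subsection{Relay Caches as Side Information}
Wan, Tuninetti, Piantanida and Ji~\cite{Source} observed that a relay can also send a user pieces of \emph{other} users' files, which the user then cancels from the server's messages. Their scheme lowers the server load and raises the relay-to-user load. Larger gains in that scheme rely on user memory. With empty user caches and $\Hsf\ge2\rsf-1$ its gain is at most two, so its server load still grows as $\Hsf^{\rsf-1}$.

Much larger gains are known in a related multi-access model, where a user reads $\rsf$ caches at no cost and hears one common broadcast. For that model, Muralidhar, Katyal and Rajan~\cite{MKR} gave a scheme, Brunero and Elia~\cite{BE} proved it optimal under uncoded placement, and Namboodiri and Rajan~\cite{NR} improved it with coded placement and proved a constant gap for $\rsf=2$.

These works leave open the two questions raised by~\cite{Source}: how much gain can relay caches create, and what must be paid for it on the second hop?

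\subsection{Contributions}
We answer both questions exactly for large networks with MDS-coded relay caches. All converse results below assume $\Nsf\ge\Ksf$. In the first three items, each relay stores a fraction $1/x\le1/\rsf$ of the library and the users have no cache.
\begin{enumerate}
\item A Reed--Solomon placement with a recursive delivery achieves the load pair
\[
\Big(\tfrac1x\tbinom{x-1}{\rsf},\ 1-\tfrac{\rsf-1}{x}\Big)
\]
for every $\Hsf$ (Theorem~\ref{thm:ach}). Thus any number of relays can be served at the per-link server load that $x$ relays need with routing.
\item If $x$ is an integer and each file is stored with an $(\Hsf,x)$ MDS code, neither load can be improved as $\Hsf\to\infty$ while the other stays bounded (Theorem~\ref{thm:exact}). This is the main result. It rests on a converse for independent caches (Theorem~\ref{thm:indep}) that goes beyond cut-set arguments.
\item For large libraries, no placement, even one that codes across files, beats the better of this server load and routing by more than a factor $\rsf+1$ (Corollary~\ref{cor:gap}).
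\item The scheme extends to caches at both layers. With caches at the users only, it is optimal under uncoded placement within a factor $(1+1/\rsf)^2\,\rsf^{2/\rsf}$, for every $\Hsf$ and every memory size (Theorem~\ref{thm:user}).
\end{enumerate}

\section{System Model and Related Results}
Section~\ref{sub:notation} fixes the notation and Section~\ref{sub:model} gives the model of~\cite{ZY,Source}. Section~\ref{sub:known} collects the known results that we use or compare with.

\subsection{Notation Convention}
\label{sub:notation}
Sets are calligraphic, vectors are bold, and system parameters are sans-serif. We write $[a:b]$ for $\{a,\ldots,b\}$ and $[n]$ for $[1:n]$. For real $y$, let $\binom{y}{j}:=y(y-1)\cdots(y-j+1)/j!$. For real $y\ge\rsf$, define
\begin{align}
\rho(y):=\frac1y\binom{y-1}{\rsf}=\frac1y\binom{y}{\rsf}\Big(1-\frac{\rsf}{y}\Big).
\label{eq:rho}
\end{align}

\subsection{System Model}
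\label{sub:model}
The server holds independent files $F_1,\ldots,F_\Nsf$, each uniform on $\Bsf$ bits. There are $\Hsf\ge\rsf\ge2$ relays. We identify each of the $\Ksf=\binom{\Hsf}{\rsf}$ users with its set $\Uc\subseteq[\Hsf]$ of $\rsf$ relays, and reserve the letter $\Uc$ for such sets. All links are error-free and orthogonal.

In the placement phase, relay $h$ stores a function $Z_h$ of the library of $\Msf^{\mathrm{relay}}\Bsf$ bits, and each user stores a function of the library of $\Msf^{\mathrm{user}}\Bsf$ bits. We put
\[
\mu:=\Msf^{\mathrm{relay}}/\Nsf\in[0,1/\rsf],\qquad \nu:=\Msf^{\mathrm{user}}/\Nsf\in[0,1].
\]
At $\mu=1/\rsf$ the server is no longer needed~\cite{ZY}.

In the delivery phase, user $\Uc$ requests file $d_\Uc$, and all nodes learn all demands. We abbreviate $F_{d_\Uc}$ to $F_\Uc$. The server sends relay $h$ a function $X_h$ of the library. Relay $h$ sends each user $\Uc\ni h$ a function $X_{h\to\Uc}$ of $(X_h,Z_h)$. The user decodes $F_\Uc$ from its cache and its $\rsf$ incoming messages.

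A pair $(\Rsr,\Rru)$ of real numbers is \emph{achievable} if, for every $\delta>0$, there are schemes with $\Bsf\to\infty$ such that for all demands the error probability vanishes, each $X_h$ has at most $(\Rsr+\delta)\Bsf$ bits, and each $X_{h\to\Uc}$ has at most $(\Rru+\delta)\Bsf$ bits. The \emph{max-link load} is the larger of the two loads.

A placement is \emph{uncoded} if the caches hold copies of file bits. A relay placement is \emph{file-wise} if $Z_h=(Z_{h,1},\ldots,Z_{h,\Nsf})$, where the \emph{share} $Z_{h,i}$ is a function of $F_i$ of at most $\mu\Bsf$ bits. A file-wise placement is
\begin{itemize}
\item \emph{$y$-independent} if any $y$ shares of the same file are mutually independent;
\item \emph{MDS} if $x=1/\mu$ is an integer and any $x$ shares of a file determine that file.
\end{itemize}
The codes need not be linear. For $\Hsf\ge x$, an MDS placement is $x$-independent, because $x$ shares of at most $\Bsf/x$ bits each have joint entropy $\Bsf$.

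\subsection{Known Results}
\label{sub:known}
\paragraph*{Routing}
For $\nu=0$, the scheme in~\cite{ZY} has $\Rru=1/\rsf$ and server load
\begin{align}
\Rrt:=\frac{1}{\Hsf}\binom{\Hsf}{\rsf}(1-\rsf\mu).
\label{eq:routing}
\end{align}
As in~\cite{Source}, the \emph{coded caching gain} is $\Rrt/\Rsr$. By~\eqref{eq:rho}, $\rho(x)$ is the routing load when $\Hsf=x$ and $\mu=1/x$.

\paragraph*{Multi-access schemes}
The scheme in~\cite{NR} has an integer parameter $t$ and memory given by $1-\rsf\mu=\binom{\Hsf-\rsf}{t}/\binom{\Hsf}{t}$. Like~\cite{MKR}, it forms one message of $\Bsf/\binom{\Hsf}{t}$ bits for each set of $t+\rsf$ caches. It can be run on a combination network by spreading each message over the corresponding relays with a $(t+\rsf,\rsf)$ MDS code, which gives
\begin{align}
\Rsr=\frac{1}{\rsf}\binom{\Hsf-1}{t+\rsf-1}\Big/\binom{\Hsf}{t}.
\label{eq:ma}
\end{align}
We use this adaptation as a baseline.

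\paragraph*{Shared link}
For $s$ users and $\nu=t/s$ with $t\in[0:s]$, the MAN scheme splits each file into $\binom st$ equal subfiles and places them uncoded. For each set of $t+1$ users it sends one XOR of subfiles. A user decodes from its cache and the $\binom{s-1}{t}$ messages whose sets contain it. With memory sharing, the load $\Rman(s,\nu)$ is the piecewise linear function through the points $\big(\frac ts,\frac{s-t}{t+1}\big)$.

If $\Nsf\ge s$, every shared link scheme with uncoded placement has load at least $\Rman(s,\nu)$~\cite{WTP,YMA1}, and every scheme has load at least $\Rman(s,\nu)/2.00884$~\cite{YMA2}. We also need
\begin{align}
\Rman(s,\nu)&\ge\max\Big\{1-\nu,\ \frac{1-\nu}{\nu+1/s}\Big\},\label{eq:manlow}\\
\nu\,\Rman(s,\nu)&\le1-\nu.\label{eq:manup}
\end{align}
Inequality~\eqref{eq:manlow} holds at the corner points, and its right side is convex in $\nu$. For~\eqref{eq:manup}, write $s\nu=t+\tau$ with $t\in[0:s-1]$ and $\tau\in[0,1]$. Then $\nu(\Rman(s,\nu)+1)$ equals
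\[
\frac{(s+1)(t+\tau)(t+2-\tau)}{s(t+1)(t+2)}\le\frac{(s+1)(t+1)}{s(t+2)}\le1 .
\]

\section{Proposed Scheme for Combination Networks with Cache-aided Relays and Users}
Section~\ref{sub:basic} treats users without caches. Section~\ref{sub:both} uses that scheme as a building block when users have caches too.

\subsection{Caches at the Relays}
\label{sub:basic}
Each file is cut into Reed--Solomon stripes, one for every way of choosing the evaluation points from fixed lists. This layout comes from the storage codes of Ye and Barg~\cite{YB}, who used it for node repair. That coded side information can support multicasting gains is also seen in linear computation broadcast~\cite{YJ}. An example shows how the layout is used here.

\begin{example}[$\rsf=2$, $\mu=1/4$, $\nu=0$, any $\Hsf$]
\label{ex:one}
Choose $2\Hsf$ distinct field elements $\theta_h(0),\theta_h(1)$, $h\in[\Hsf]$.

\paragraph*{Placement phase}
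View $F_i$ as a list of polynomials $F_i[\av]$ of degree less than $4$, indexed by $\av\in\mathbb Z_2^{\Hsf}$. Relay $h$ stores all values $F_i[\av](\theta_h(a_h))$.

\paragraph*{Delivery phase}
Let $\ev_j$ be the $j$-th unit vector and put
\[
G_h[\av]:=\sum_{j\ne h}F_{\{h,j\}}[\av+\ev_j].
\]
Relay $h$ can compute $G_h[\av](\theta_h(a_h))$ from its cache. The server sends it three more values, so it learns $G_h[\av]$. For $j\ne h$,
\begin{align*}
G_h[\av](\theta_j(a_j))={}&F_{\{h,j\}}[\av+\ev_j](\theta_j(a_j))\\
&+\sum_{\ell\ne h,j}F_{\{h,\ell\}}[\av+\ev_\ell](\theta_j(a_j)).
\end{align*}
Relay $j$ stores every term of the last sum. Relay $h$ sends the left side to user $\{h,j\}$, and relay $j$ sends the last sum. With $\bv=\av+\ev_j$, the difference is the value of $F_{\{h,j\}}[\bv]$ at $\theta_j(b_j+1)$. Exchanging $h$ and $j$ gives its value at $\theta_h(b_h+1)$. The two relays also send their stored values, so the user has four values and interpolates.

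\paragraph*{Link loads}
Both loads are $3/4$ for every $\Hsf$, while $\Rrt=(\Hsf-1)/4$.
\end{example}

For larger $\rsf$ we repeat this step, passing from sets of $j$ relays to sets of $j-1$ relays. The obstacle is that, once coordinate $h$ of a term has been shifted, relay $h$ can no longer cancel that term. We therefore multiply the term by a linear factor that vanishes at the point of relay $h$. This raises the degree by one in each step. To make that cost negligible, each relay gets $n$ points and each term shifts only one of them.

Fix a rational $y\ge\rsf$ and a positive integer $n$ such that $D:=yn$ is an integer. The memory will be $\mu=1/y$. For $j\in[\rsf]$ let $\Delta_j:=D+\rsf-j$, and define the nonnegative integers
\begin{align}
m_\rsf:=\rsf!\,n^{\rsf-1},\qquad m_{j-1}:=m_j\,\frac{\Delta_j-jn}{jn},\quad j\in[2:\rsf].
\label{eq:m}
\end{align}
The \emph{slots} of a set $\Jc$ of relays are the elements of $\Pc_\Jc:=\Jc\times[n]$, and $\Pc:=\Pc_{[\Hsf]}$. Let $Q:=D+\rsf$. In a large enough finite field of characteristic two, choose distinct elements $\theta_p(a)$ for $p\in\Pc$ and $a\in\mathbb Z_Q$. A \emph{state} is a vector $\av\in\mathbb Z_Q^{\Pc}$, and $\ev_p$ is the unit vector of slot $p$.

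\paragraph*{Placement phase}
View $F_i$ as a list of polynomials $F_{i,c}[\av]$ of degree less than $D$, one for each $c\in[m_\rsf]$ and each state $\av$. Longer files are handled block by block. Relay $h$ stores
\[
F_{i,c}[\av](\theta_p(a_p))\quad\text{for all } i,\ c,\ \av\text{ and } p\in\Pc_{\{h\}}.
\]
This is a fraction $n/D=1/y$ of each file. If $y$ is an integer, any $y$ relays hold $D$ values of each polynomial, so the placement is MDS.

\paragraph*{Delivery phase}
An \emph{array} $G$ is a family of polynomials $G[\av]$, indexed by the states, whose coefficients are linear functions of the library. It is \emph{cached at} a slot $p$ of relay $h$ if $G[\av](\theta_p(a_p))$ is a linear function of $Z_h$ for every $\av$. It is \emph{$\Jc$-admissible} if
\begin{align}
G=P_0+\sum_{p\notin\Pc_\Jc}P_p,
\label{eq:adm}
\end{align}
where all summands are arrays of degree less than $\Delta_{|\Jc|}$, $P_0$ is cached at every slot, and $P_p$ is cached at every slot other than $p$. In particular, a $\Jc$-admissible array is cached at all slots in $\Pc_\Jc$.

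\begin{lem}
\label{lem:shift}
Let $G$ be $\Jc$-admissible, $u\in\Pc_\Jc$ and $s\in\mathbb Z_Q$. There is an array $T$ of degree less than $\Delta_{|\Jc|}+1$, cached at every slot other than $u$, such that for all $\av$,
\begin{align}
T[\av](\theta_u(a_u))=G[\av+s\ev_u](\theta_u(a_u)).
\label{eq:T}
\end{align}
\end{lem}
\begin{proof}
Write $G$ as in~\eqref{eq:adm}. For a state $\bv$, let $\xi_\bv:=\theta_u(b_u-s)$ and
\[
\widetilde G[\bv](z):=P_0[\bv](z)+\sum_{p\notin\Pc_\Jc}\frac{z-\theta_p(b_p)}{\xi_\bv-\theta_p(b_p)}\,P_p[\bv](z).
\]
The denominators are nonzero because $p\ne u$. The degree has grown by at most one, and $\widetilde G[\bv](\xi_\bv)=G[\bv](\xi_\bv)$.

Evaluate $\widetilde G[\bv]$ at $\theta_v(b_v)$ for any slot $v$. The term $p=v$, if present, vanishes. Every other term is a known scalar times a value cached at $v$. Hence $\widetilde G$ is cached at every slot.

Put $T[\av]:=\widetilde G[\av+s\ev_u]$. The shift changes only coordinate $u$, so $T$ is cached at all other slots. Finally, $\xi_{\av+s\ev_u}=\theta_u(a_u)$ gives~\eqref{eq:T}.
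\end{proof}

We now define $\Jc$-admissible arrays $G_{\Jc,c}$, $c\in[m_{|\Jc|}]$, for $|\Jc|=\rsf,\rsf-1,\ldots,1$. For a user $\Uc$, let $G_{\Uc,c}:=F_{d_\Uc,c}$, which is cached at every slot.

Suppose the arrays are defined for all sets of size $j\ge2$. For each such set $\Jc$, \eqref{eq:m} allows us to fix a bijection
\[
[m_j]\times[\Delta_j-jn]\ \longrightarrow\ \Pc_\Jc\times[m_{j-1}].
\]
If $(c,s)$ is mapped to $(u,c')$, let $T_{\Jc,u,c'}$ be the array that Lemma~\ref{lem:shift} gives for $G_{\Jc,c}$, $u$ and $s$. For $|\Ic|=j-1$ and $c'\in[m_{j-1}]$, put
\begin{align}
G_{\Ic,c'}:=\sum_{h\notin\Ic}\ \sum_{u\in\Pc_{\{h\}}}T_{\Ic\cup\{h\},u,c'}.
\label{eq:rec}
\end{align}
There is one summand for each slot $u\notin\Pc_\Ic$. It is cached at all other slots and has degree less than $\Delta_j+1=\Delta_{j-1}$. Thus $G_{\Ic,c'}$ is $\Ic$-admissible.

For each $c\in[m_1]$ and each $\av$, the message $X_h$ contains the values of $G_{\{h\},c}[\av]$ at $\Delta_1-n$ distinct points outside $\{\theta_p(a_p):p\in\Pc_{\{h\}}\}$.

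\begin{lem}
\label{lem:decode}
For $1\le|\Jc|\le\rsf$, all coefficients of $G_{\Jc,c}$ are linear functions of $(X_h,Z_h)_{h\in\Jc}$.
\end{lem}
\begin{proof}
We use induction on $j=|\Jc|$. Fix a state $\bv$. By admissibility, the caches of $\Jc$ give the values of $G_{\Jc,c}[\bv]$ at the $jn$ points $\theta_p(b_p)$, $p\in\Pc_\Jc$. It suffices to find its values at $\Delta_j-jn$ further points. For $j=1$ these are in $X_h$.

Let $j\ge2$ and $s\in[\Delta_j-jn]$. Let $(u,c')$ be the image of $(c,s)$, let $h\in\Jc$ be the relay of slot $u$, and put $\Ic=\Jc\setminus\{h\}$ and $\av=\bv-s\ev_u$. By induction, $G_{\Ic,c'}[\av](\theta_u(a_u))$ is a linear function of the messages and caches of $\Ic$. In~\eqref{eq:rec}, every summand except $T_{\Jc,u,c'}$ is cached at $u$, so it can be subtracted using $Z_h$. By~\eqref{eq:T}, what remains is
\[
G_{\Jc,c}[\bv](\theta_u(b_u-s)).
\]
Since $0<s<Q$ and all $\theta_p(a)$ are distinct, the points obtained for different $s$ differ from one another and from the $jn$ cached points.
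\end{proof}

For each polynomial of $F_\Uc$, relay $h\in\Uc$ sends user $\Uc$ its $n$ stored values. The user needs $D-\rsf n$ more. By Lemma~\ref{lem:decode}, each of these is a sum over $h\in\Uc$ of a linear function of $(X_h,Z_h)$. Each relay sends its summand, and the user adds them and interpolates.

\paragraph*{Link loads}
The second hop has load
\[
\frac{n+D-\rsf n}{D}=1-\frac{\rsf-1}{y}.
\]
By~\eqref{eq:m}, the first hop has load
\[
\frac{m_1(\Delta_1-n)}{m_\rsf D}=\frac1y\prod_{j=1}^{\rsf}\frac{y-j+(\rsf-j)/n}{j},
\]
which tends to $\rho(y)$ as $n\to\infty$. Neither load depends on $\Hsf$ or $\Nsf$, and decoding is exact for all file contents.

\subsection{Caches at the Relays and the Users}
\label{sub:both}
With user caches, we apply the above delivery to the MAN messages. If the relays hold too little of these messages, the server first supplies the rest.

Let $\nu=t/\Ksf$ with $t\in[0:\Ksf]$, and let $\mu$ and $y\ge\rsf$ be rational with $\mu y\le1$. Choose $n$ such that $D=yn$ and $n_0:=\mu D\le n$ are integers.

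\paragraph*{Placement phase}
The users follow the MAN placement. Each MAN subfile is encoded like a file in Section~\ref{sub:basic}, but each relay stores only the values of its first $n_0$ slots.

\paragraph*{Delivery phase}
A MAN message is a sum of subfiles, so it is again a list of polynomials. Each relay computes from its cache the values of every message at its first $n_0$ slots. The server sends the values at the other $n-n_0$ slots, at a load of $(1/y-\mu)\Rman(\Ksf,\nu)$.

The relays now hold the placement of Section~\ref{sub:basic} for a library made of the MAN messages. We run that delivery $\binom{\Ksf-1}{t}$ times, and each user requests one of its messages in each run. These messages amount to a fraction $\binom{\Ksf-1}{t}/\binom{\Ksf}{t}=1-\nu$ of a file.

Memory sharing at fixed $\mu$ and $y$ covers all $\nu$. Irrational values of $\mu$ and $y$ are approached from below by rationals. We have proved the following.

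\begin{thm}
\label{thm:ach}
For all $\Hsf$, $\Nsf$, $\mu$, $\nu$ and every real $y\ge\rsf$ with $\mu y\le1$, the pair
\begin{align*}
\Rsr&=\Big(\frac1y-\mu\Big)\Rman(\Ksf,\nu)+(1-\nu)\rho(y),\\
\Rru&=(1-\nu)\Big(1-\frac{\rsf-1}{y}\Big)
\end{align*}
is achievable with uncoded placement at the users. In particular, for $\nu=0$ and $\mu=1/x$, the pair $\big(\rho(x),1-\frac{\rsf-1}{x}\big)$ is achievable, with an MDS placement if $x$ is an integer.
\end{thm}

\section{Outer Bounds and Optimality Results}
Throughout this section $\Nsf\ge\Ksf$ and the demands are distinct. Entropies are divided by $\Bsf$, and $o(1)$ denotes a term from Fano's inequality that vanishes as $\Bsf\to\infty$. We omit the slack $\delta$ in the loads, which tends to zero at the end of each proof. For $\Ac\subseteq[\Hsf]$, we write $X_\Ac$ for $(X_h)_{h\in\Ac}$, and likewise $Z_\Ac$.

\subsection{Independent Relay Caches}
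If the relays in a set $\Ac$ together store the library, the cut around $\Ac$ gives no bound at all. We show that $X_\Ac$ must nevertheless carry almost the full routing load of the users inside a typical $\Ac$, provided the caches in $\Ac$ are independent and the surrounding network is large.

\begin{thm}
\label{thm:indep}
Let $\nu=0$, $\Nsf\ge\Ksf$ and $y\in[\rsf:\Hsf]$. Every pair achievable with $y$-independent placements satisfies
\begin{align}
\Rsr\ge\frac1y\binom{y}{\rsf}(1-\rsf\mu-\varepsilon),
\label{eq:indep}
\end{align}
where, with $\Ksf':=\binom{\Hsf-y+\rsf}{\rsf}$,
\[
\varepsilon:=\frac{\Hsf\,\Rsr+(\Ksf-\Ksf')(1+\rsf\,\Rru)}{\Ksf'}.
\]
\end{thm}
\begin{proof}
Fix $\Ac\subseteq[\Hsf]$ with $|\Ac|=y$. Let $W:=(F_\Uc)_{\Uc\subseteq\Ac}$ be the files requested inside $\Ac$. For $h\in\Ac$, let
\[
S_h:=(X_{h\to\Uc}:h\in\Uc\subseteq\Ac),
\]
and let $S_\Ac:=(S_h)_{h\in\Ac}$. Then $S_h$ is a function of $(X_h,Z_h)$, and $H(W|S_\Ac)=o(1)$.

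\emph{Step 1: a bound on $H(X_\Ac)$.} This step is in the spirit of dependence balance bounds~\cite{HW}. Since the caches in $\Ac$ are independent,
\begin{align*}
H(Z_\Ac)&\ge\sum_{h\in\Ac}H(Z_h|X_\Ac)\\
&=\sum_{h\in\Ac}\big[H(S_h|X_\Ac)+H(Z_h|X_\Ac,S_h)\big].
\end{align*}
On the other hand,
\begin{align*}
&H(Z_\Ac|X_\Ac)=H(S_\Ac|X_\Ac)+H(Z_\Ac|X_\Ac,S_\Ac)\\
&\le H(S_\Ac|X_\Ac)+H(Z_\Ac|X_\Ac,S_\Ac,W)+o(1)\\
&\le\sum_{h\in\Ac}\big[H(S_h|X_\Ac)+H(Z_h|X_\Ac,S_h,W)\big]+o(1).
\end{align*}
Subtracting gives a lower bound on $I(X_\Ac;Z_\Ac)$. Also $H(X_\Ac|Z_\Ac)\ge H(W|Z_\Ac)-o(1)$, because $(X_\Ac,Z_\Ac)$ determines $S_\Ac$. Adding the two bounds yields
\begin{align}
H(X_\Ac)\ge{}&H(W|Z_\Ac)\nonumber\\
&+\sum_{h\in\Ac}I(Z_h;W|X_\Ac,S_h)-o(1).
\label{eq:step1}
\end{align}

\emph{Step 2: one term per user.} For $\Cc\subseteq[\Hsf]$, let $\Gamma_\Cc$ consist of $X_{[\Hsf]}$ together with the requested file and the $\rsf$ incoming messages of every user that meets $\Cc$. Write $Z_{h,\Uc}$ for the share of $F_\Uc$ at relay $h$, and $Z_{\Cc,\Uc}$ for $(Z_{h,\Uc})_{h\in\Cc}$.

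Fix $h\in\Ac$. The shares $Z_{h,\Uc}$ with $\Uc\subseteq\Ac\setminus\{h\}$ are functions both of $Z_h$ and of $W$. Hence
\begin{align*}
I(Z_h;W|X_\Ac,S_h)&\ge H\big((Z_{h,\Uc})_{\Uc\subseteq\Ac\setminus\{h\}}\,\big|\,X_\Ac,S_h\big)\\
&\ge\sum_{\Uc\subseteq\Ac\setminus\{h\}}H(Z_{h,\Uc}|\Gamma_{\Ac\setminus\Uc}).
\end{align*}
The second line is the chain rule with added conditioning. Indeed, $\Gamma_{\Ac\setminus\Uc}$ contains $X_\Ac$. It contains $S_h$ because $h\in\Ac\setminus\Uc$. It also contains the file of every other user inside $\Ac$, since such a user meets $\Ac\setminus\Uc$.

Sum over $h$ and collect the terms of one user $\Uc\subseteq\Ac$. With $\Cc=\Ac\setminus\Uc$, they satisfy
\[
\sum_{h\in\Cc}H(Z_{h,\Uc}|\Gamma_\Cc)\ge H(Z_{\Cc,\Uc})-I(F_\Uc;\Gamma_\Cc),
\]
as $Z_{\Cc,\Uc}$ is a function of $F_\Uc$. Because the placement is file-wise,
\begin{align*}
H(W|Z_\Ac)&=\sum_{\Uc\subseteq\Ac}\big[1-H(Z_{\Ac,\Uc})\big]\\
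&\ge\sum_{\Uc\subseteq\Ac}\big[1-\rsf\mu-H(Z_{\Ac\setminus\Uc,\Uc})\big].
\end{align*}
Inserting these bounds and $H(X_\Ac)\le y\Rsr$ in~\eqref{eq:step1} gives
\begin{align}
y\Rsr\ge\sum_{\Uc\subseteq\Ac}\big[1-\rsf\mu-I(F_\Uc;\Gamma_{\Ac\setminus\Uc})\big]-o(1).
\label{eq:step2}
\end{align}

\emph{Step 3: averaging over the network.} Fix $\Cc$ with $|\Cc|=y-\rsf$. Exactly $\Ksf'$ users are disjoint from $\Cc$, and their files are independent. The other $\Ksf-\Ksf'$ users each contribute at most $1+\rsf\Rru$ to the entropy of $\Gamma_\Cc$. Therefore
\[
\sum_{\Uc:\,\Uc\cap\Cc=\emptyset}I(F_\Uc;\Gamma_\Cc)\le H(\Gamma_\Cc)\le\Ksf'\varepsilon.
\]
Choose $\Ac$ uniformly, and then $\Uc\subseteq\Ac$ uniformly. Given $\Ac\setminus\Uc=\Cc$, the user $\Uc$ is uniform among those disjoint from $\Cc$. So $I(F_\Uc;\Gamma_{\Ac\setminus\Uc})$ has mean at most $\varepsilon$, and averaging~\eqref{eq:step2} over $\Ac$ proves~\eqref{eq:indep}.
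\end{proof}

\subsection{Arbitrary Relay Caches}
The next two bounds allow any placement. The first is a cut-set bound. The second combines the sequential decoding argument of~\cite{YMA2} with the ordering of users in~\cite{BE}.

\begin{thm}
\label{thm:any}
Let $\nu=0$ and $\Nsf\ge\Ksf$. Every achievable pair satisfies
\begin{align}
\Rru\ge1-(\rsf-1)\mu-\frac{(\rsf-1)\Rsr}{\Hsf-\rsf+1},
\label{eq:second}
\end{align}
and, for every $y\in[\rsf:\Hsf]$,
\begin{align}
y\Rsr\ge\sum_{m=\rsf}^{y}\binom{m-1}{\rsf-1}\bigg(1-\frac{m\mu\Nsf}{\Nsf-\binom{y}{\rsf}+1}\bigg).
\label{eq:first}
\end{align}
\end{thm}
\begin{proof}
We average over all assignments of distinct demands. The caches do not depend on the assignment.

For~\eqref{eq:second}, let $\Jc=[\rsf-1]$, and let $W$ be the files of the $s=\Hsf-\rsf+1$ users containing $\Jc$. They are decodable from $X_\Jc$, $Z_\Jc$ and the messages $X_{h\to\Jc\cup\{h\}}$, $h\notin\Jc$. Hence
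\[
(\rsf-1)\Rsr+s\Rru\ge H(W|Z_\Jc)-o(1).
\]
By Han's inequality, the mean of $H(W|Z_\Jc)$ is at least $\frac{s}{\Nsf}H(F_1,\ldots,F_\Nsf|Z_\Jc)\ge s(1-(\rsf-1)\mu)$.

For~\eqref{eq:first}, list the $s=\binom y\rsf$ users inside $[y]$ as $\Uc_1,\ldots,\Uc_s$ so that $h_i:=\max\Uc_i$ is nondecreasing. Put
\[
V_i:=(Z_{[h_i]},F_{\Uc_1},\ldots,F_{\Uc_{i-1}}),\qquad\eta_i:=H(X_{[y]}|V_i),
\]
and $\eta_{s+1}:=0$. Since $F_{\Uc_i}$ is decodable from $(X_{[y]},V_i)$, we have $\eta_i\ge H(F_{\Uc_i}|V_i)+\eta_{i+1}-o(1)$. Thus
\[
y\Rsr\ge\sum_{i=1}^sH(F_{\Uc_i}|V_i)-o(1).
\]
Given the earlier demands, $d_{\Uc_i}$ is uniform over $\Nsf-i+1$ files. Their joint entropy given $V_i$ is at least $\Nsf-i+1-h_i\mu\Nsf$. So the $i$-th term has mean at least $1-h_i\mu\Nsf/(\Nsf-s+1)$. Exactly $\binom{m-1}{\rsf-1}$ users have $h_i=m$.
\end{proof}

\subsection{Optimality with Caches at the Relays}
We can now state the main result.

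\begin{thm}[Exact load region]
\label{thm:exact}
Fix integers $x\ge\rsf\ge2$. For each $\Hsf\ge x$, consider the network with $\mu=1/x$, $\nu=0$ and any $\Nsf\ge\binom{\Hsf}{\rsf}$. For a fixed pair $(\Rsr,\Rru)$, the following are equivalent.
\begin{enumerate}
\item The pair is achievable with MDS placement for every $\Hsf\ge x$.
\item The pair is achievable with MDS placement for infinitely many $\Hsf$.
\item $\displaystyle\Rsr\ge\frac1x\binom{x-1}{\rsf}$ and $\displaystyle\Rru\ge1-\frac{\rsf-1}{x}$.
\end{enumerate}
\end{thm}
\begin{proof}
Theorem~\ref{thm:ach} shows that 3) implies 1), and 1) implies 2). Assume 2) and apply Theorem~\ref{thm:indep} with $y=x$. As $\Hsf\to\infty$, we have $(\Ksf-\Ksf')/\Ksf'=O(1/\Hsf)$, and $\Hsf/\Ksf'=O(1/\Hsf)$ because $\rsf\ge2$. So $\varepsilon\to0$, and~\eqref{eq:indep} with~\eqref{eq:rho} gives $\Rsr\ge\rho(x)$. The bound on $\Rru$ is the limit of~\eqref{eq:second}.
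\end{proof}

\begin{rem}
For $x>\rsf$, the best gain in the setting of Theorem~\ref{thm:exact} is asymptotic to
\[
\binom{\Hsf-1}{\rsf-1}\Big/\binom{x-1}{\rsf-1},
\]
a constant fraction of the number of users per relay. The price is a second-hop load of $1-(\rsf-1)/x$ in place of $1/\rsf$. By~\eqref{eq:second}, every placement pays this price in the limit if $\nu=0$ and the server load is $o(\Hsf)$. In this sense the second-hop increase observed in~\cite{Source} is unavoidable.
\end{rem}

\begin{cor}
\label{cor:gap}
Fix $\rsf$ and a real $x\ge\rsf$. Let $\mu=1/x$, $\nu=0$, $\Nsf\ge\Ksf$ and $\Rsf_0:=\min\{\rho(x),\Rrt\}$. The server load $\Rsf_0$ is achievable, and under any placement
\[
\Rsr\ge\frac{\Rsf_0}{\rsf+1}-O(1/\Nsf),
\]
where the implied constant depends only on $\rsf$ and $x$.
\end{cor}
\begin{proof}
Achievability follows from Theorem~\ref{thm:ach} and~\eqref{eq:routing}. In~\eqref{eq:first} take $y=\min\{\Hsf,\lfloor x\rfloor\}$. Counting the $(\rsf+1)$-subsets of $[y]$ by their second largest element gives $\sum_{m=\rsf}^y\binom{m-1}{\rsf-1}(y-m)=\binom{y}{\rsf+1}$. Hence
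\[
\Rsr\ge\frac{1}{xy}\bigg[\binom{y}{\rsf+1}+(x-y)\binom y\rsf\bigg]-O(1/\Nsf).
\]
If $y=\lfloor x\rfloor$, the bracket is a linear interpolation of $\binom{\cdot}{\rsf+1}$, which is convex on $[\rsf,\infty)$. So it is at least $\binom{x}{\rsf+1}=x^2\rho(x)/(\rsf+1)$, and $y\le x$ gives the claim. If $y=\Hsf$, the bracket is $\Ksf\big(\frac{\Hsf-\rsf}{\rsf+1}+x-\Hsf\big)\ge\Ksf\frac{x-\rsf}{\rsf+1}$, which gives $\Rrt/(\rsf+1)$.
\end{proof}

\subsection{Optimality with Caches at the Users}
Theorem~\ref{thm:ach} is useful even when the relays have no cache. In that case the server first gives the relays shares of the MAN messages, and then uses those shares as side information.

\begin{thm}
\label{thm:user}
Let $\mu=0$, $\nu\in[0,1)$ and $\Nsf\ge\Ksf$. Put $L:=\Rman(\Ksf,\nu)/(1-\nu)$, let $y\ge\rsf$ be the solution of $\binom{y-1}{\rsf}=L/\rsf$, and define
\[
U:=\Big(1+\frac1\rsf\Big)\frac{\Rman(\Ksf,\nu)}{y},\qquad c_\rsf:=\Big(1+\frac1\rsf\Big)^2\rsf^{2/\rsf}.
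\]
The optimal max-link load under uncoded placement lies in $[U/c_\rsf,\,U]$. Under arbitrary placement it lies in $[U/(2.01c_\rsf),\,U]$. Moreover, $c_\rsf\le4.5$ and $c_\rsf\to1$ as $\rsf\to\infty$.
\end{thm}
\begin{proof}
The function $\binom{y-1}{\rsf}$ increases from $0$ to $\infty$ on $[\rsf,\infty)$, so $y$ is well defined. By~\eqref{eq:manlow} and~\eqref{eq:manup}, $L\ge1$ and $\nu\le1/L$.

\emph{Achievability.} Suppose $y\ge\rsf+1$. Theorem~\ref{thm:ach} gives
\[
\Rsr=\frac{1-\nu}{y}\bigg(L+\binom{y-1}{\rsf}\bigg)=U.
\]
In this range $\binom{y-1}{\rsf}\ge y-\rsf$, so also $\Rru=(1-\nu)(1+y-\rsf)/y\le U$. If $y<\rsf+1$, apply Theorem~\ref{thm:ach} with $\rsf$ in place of $y$. Both loads are then at most $(1-\nu)L/\rsf\le U$.

\emph{Converse.} Let $m$ be the least integer in $[\rsf:\Hsf]$ with $\binom m\rsf\ge\rsf L$, or $m=\Hsf$ if there is none. Put $s=\binom m\rsf$. As in~\cite{Ji,WanBounds}, the $s$ users inside $[m]$ decode from their caches and $X_{[m]}$. They form a shared link system of load at most $m\Rsr$. Under uncoded placement, therefore, $\Rsr\ge\Rman(s,\nu)/m$.

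If $s\ge\rsf L$, then~\eqref{eq:manlow} gives
\[
\Rman(s,\nu)\ge\frac{1-\nu}{1/L+1/(\rsf L)}=\frac{\Rman(\Ksf,\nu)}{1+1/\rsf}.
\]
Otherwise $s=\Ksf$, and the same bound is trivial.

Next let $\lambda=\rsf^{2/\rsf}$. If $m>\rsf$, then
\[
\binom{m-1}{\rsf}<\rsf L=\lambda^\rsf\binom{y-1}{\rsf}\le\binom{\lambda y-1}{\rsf},
\]
so $m\le\lambda y$. This also holds for $m=\rsf$. Together these bounds give $\Rsr\ge U/c_\rsf$. For arbitrary placement, the shared link bound loses a factor of at most $2.00884$.

Finally, $c_2=4.5$, and $c_\rsf\le\frac{16}{9}e^{2/e}<4.5$ for $\rsf\ge3$. Both factors of $c_\rsf$ tend to $1$.
\end{proof}

For fixed $\nu>0$ and $\Hsf\to\infty$, the load in~\cite{ZY} tends to $(1-\nu)/(\rsf\nu)$. The limit of $U$ is smaller by the factor $y/(\rsf+1)$ whenever $\nu<1/\rsf$. For fixed $\rsf$, this factor grows as $\nu^{-1/\rsf}$ when $\nu\to0$.

\section{Numerical Comparisons and Conclusions}
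Table~\ref{tab:one} lists server loads for $\rsf=3$, $\mu=1/5$ and $\nu=0$. The entries for~\cite{Source} are the lower bounds implied by a gain of at most two. The entries for~\eqref{eq:ma} use memory sharing between adjacent values of $t$. The proposed scheme has $\Rru=3/5$, against $1/3$ for routing.

\begin{table}[h]
\centering
\caption{Server-to-relay load for $\rsf=3$, $\mu=1/5$, $\nu=0$.}
\label{tab:one}
\begin{tabular}{lcccc}
\toprule
$\Hsf$ & $10$ & $20$ & $50$ & $\to\infty$\\
\midrule
Routing~\cite{ZY} & $4.8$ & $22.8$ & $156.8$ & $\infty$\\
Scheme in~\cite{Source} & $\ge2.4$ & $\ge11.4$ & $\ge78.4$ & $\infty$\\
Adaptation~\eqref{eq:ma} of~\cite{NR} & $0.71$ & $1.09$ & $1.52$ & $1.92$\\
Theorem~\ref{thm:ach} & $0.8$ & $0.8$ & $0.8$ & $0.8$\\
\bottomrule
\end{tabular}
\end{table}

The proposed scheme is designed for large networks, and the first column shows that it can be beaten in small ones. If $\Hsf\to\infty$ and then $\mu\to0$, the load~\eqref{eq:ma} is asymptotic to $\mu^{1-\rsf}/\rsf$, whereas $\rho(1/\mu)$ is asymptotic to $\mu^{1-\rsf}/\rsf!$.

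In summary, a large combination network with MDS-coded relay caches and no user caches needs, on each server link, exactly the routing load of the smallest subnetwork that stores the library. The same scheme gives the optimal load with uncoded end-user caches up to a factor that tends to one as $\rsf$ grows. Three questions remain open. We do not know whether a non-MDS placement can beat $\rho(x)$ in the limit, and Corollary~\ref{cor:gap} only bounds the possible improvement. We have no matching converse when both layers have caches. The file size used by the scheme is exponential in $\Hsf$, and it is not known whether this is necessary.

\begin{thebibliography}{99}
\bibitem{MAN} M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, 2014.
\bibitem{WTP} K.~Wan, D.~Tuninetti, and P.~Piantanida, ``An index coding approach to caching with uncoded cache placement,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~3, 2020.
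\bibitem{YMA1} Q.~Yu, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``The exact rate-memory tradeoff for caching with uncoded prefetching,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~2, 2018.
\bibitem{YMA2} Q.~Yu, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``Characterizing the rate-memory tradeoff in cache networks within a factor of 2,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~1, 2019.
\bibitem{Ji} M.~Ji, M.~F. Wong, A.~M. Tulino, J.~Llorca, G.~Caire, M.~Effros, and M.~Langberg, ``On the fundamental limits of caching in combination networks,'' in \emph{Proc. IEEE SPAWC}, 2015.
\bibitem{WanBounds} K.~Wan, D.~Tuninetti, M.~Ji, and P.~Piantanida, ``Combination networks with end-user-caches: Novel achievable and converse bounds under uncoded cache placement,'' arXiv:1701.06884.
\bibitem{WanITA} K.~Wan, D.~Tuninetti, M.~Ji, and P.~Piantanida, ``A novel asymmetric coded placement in combination networks with end-user caches,'' arXiv:1802.10481.
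\bibitem{ZY} A.~A. Zewail and A.~Yener, ``Combination networks with or without secrecy constraints: The impact of caching relays,'' arXiv:1712.04930.
\bibitem{Source} K.~Wan, D.~Tuninetti, P.~Piantanida, and M.~Ji, ``On combination networks with cache-aided relays and users,'' arXiv:1803.06123.
\bibitem{MKR} P.~N. Muralidhar, D.~Katyal, and B.~S. Rajan, ``Maddah-Ali-Niesen scheme for multi-access coded caching,'' in \emph{Proc. IEEE ITW}, 2021.
\bibitem{BE} F.~Brunero and P.~Elia, ``The exact load-memory tradeoff of multi-access coded caching with combinatorial topology,'' arXiv:2202.03039.
\bibitem{NR} K.~K.~K. Namboodiri and B.~S. Rajan, ``Combinatorial multi-access coded caching: Improved rate-memory trade-off with coded placement,'' arXiv:2212.12686.
\bibitem{YB} M.~Ye and A.~Barg, ``Explicit constructions of high-rate MDS array codes with optimal repair bandwidth,'' arXiv:1604.00454.
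\bibitem{YJ} Y.~Yao and S.~A. Jafar, ``On the generic capacity of $K$-user symmetric linear computation broadcast,'' \emph{IEEE Trans. Inf. Theory}, 2024.
\bibitem{HW} A.~P. Hekstra and F.~M.~J. Willems, ``Dependence balance bounds for single-output two-way channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, no.~1, 1989.
\end{thebibliography}

\end{document}
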